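# Adversarial Bandits without Timestamps under Unrestricted Feedback Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit problems with delayed feedback, the learner often cannot tell which past action produced an observation. We study adversarial bandits with $K$ arms and $T$ rounds in which losses arrive after unrestricted delays, with neither a timestamp nor an arm label. With timestamps, regret $O(\sqrt{KT}+\sqrt{D\log K})$ is achievable, where $D$ is the total delay. Without them, square-root regret is known under a uniform bound on the delays, and Bistritz et al. (2022) left the unbounded case open.

We determine the minimax regret up to absolute constants. When the arriving values are seen one by one, it is $\Theta\big(\min\{T,\sqrt{KT}+(KD\min\{D,T\})^{1/3}\}\big)$. In particular, an oblivious adversary that never withholds more than one observation can force regret $\Omega(K^{1/3}T^{2/3})$ for $T\ge K$. More precisely, we characterize the minimax regret for every sequence of arrival counts, and we attain it with one algorithm that needs no knowledge of the delays or the horizon. When only the sum of the arriving values is seen, we characterize the minimax regret under every tail bound on the delays. For total delay $D$ it is $\Theta\big(\min\{T,\sqrt{KT}+(KDT)^{1/3}\}\big)$.

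## 1 Introduction

The adversarial multi-armed bandit is a basic model of sequential decisions with partial feedback. In many applications that feedback is late, and its origin is hard to trace. A retailer, for example, sees a purchase without knowing which of its earlier advertisements caused it.

Delay alone is well understood. If each loss arrives with the index of the round that produced it, regret $O(\sqrt{KT}+\sqrt{D\log K})$ is achievable for arbitrary delays with sum $D$ (Zimmert and Seldin, 2020). Anonymity is understood when delays are uniformly bounded. If all delays are at most a known $d$, regret $O(\sqrt{(d+1)KT})$ is achievable against an oblivious adversary (Cesa-Bianchi et al., 2022). Neither result covers both difficulties: the first builds its estimates from timestamps, and a single long delay makes the second vacuous. Bistritz et al. (2022, Section 2) left open whether their algorithms for unbounded delays can work without timestamps. For $K$-armed bandits, we ask the quantitative version:

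> *What is the optimal regret when feedback is anonymous and delays are unrestricted, and can it be attained without knowing the delays?*

The two results above suggest the answer $\sqrt{K(T+D)}$. We show that this guess is false, and we find the correct rates.

- **Itemized feedback.** Suppose the learner sees each arriving value separately. It then knows the *backlog* $\sigma_t$, the number of observations missing after round $t$. For every sequence $\sigma$, we show that the minimax regret is $\Theta(V(\sigma))$, where $V(\sigma)$ is the value of an explicit partition problem. One algorithm attains this for all $\sigma$ without prior knowledge. For total delay $D$, the rate is $\sqrt{KT}+(KD\min\{D,T\})^{1/3}$, capped at $T$. Thus, for fixed $K$, sublinear regret is possible whenever $D=o(T^2)$, but an average delay of one round already costs $T^{2/3}$.

- **Aggregated feedback.** Suppose the learner sees only the sum of the arriving values, and knows that at most $C(b)$ delays are $b$ or larger. For every nonincreasing $C$, the minimax regret is of order $\min_b\{\sqrt{bKT}+C(b)\}$, capped at $T$. This gives tight rates under any moment bound on the delays. It also removes the logarithmic gap in the bounded-delay result of Cesa-Bianchi et al. (2022).

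Our lower bounds use binary losses, an oblivious adversary, and delays that do not depend on the chosen arm.

## 2 Related Works

**Delayed bandits with timestamps.** Cesa-Bianchi et al. (2016) showed that a fixed delay $d$ leads to regret of order $\sqrt{(K+d)T}$, up to logarithms. Thune et al. (2019), Zimmert and Seldin (2020), György and Joulani (2021) and Bistritz et al. (2022) treat variable and unbounded delays. Li et al. (2019) remove the timestamp but reveal the arm behind each observation. Our lower bounds do not apply to that more informative model.

**Anonymous feedback.** Pike-Burke et al. (2018) studied aggregated anonymous feedback with stochastic losses and delays. Cesa-Bianchi et al. (2022) studied the adversarial problem with a known maximum delay $d$, and also allowed a loss to be split over several rounds. Wang et al. (2021) obtained $O((d+\sqrt{K\log K})T^{2/3})$ without knowing $d$.

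The closest lower bound is that of Wan et al. (2022), who proved $\widetilde\Omega(K^{1/3}T^{2/3})$ using the multi-scale random walk of Dekel et al. (2014a). Their adversary also hides the best arm by holding back loss, but it must split the losses *in reaction to the learner's actions*. Against oblivious adversaries, the earlier lower bounds that we know of are of square-root type.

**Blocking and missing observations.** Holding an arm for a block of rounds is a standard device (Arora et al., 2012), used for anonymous feedback in the works above. Zimmert and Seldin (2020) tune a learning rate with the number of missing observations. Qiu et al. (2026) sum anonymous gradients over fixed blocks and bound the resulting error by the backlog at block ends. We use the same accounting, but let the backlog decide where each block ends. Our rule balances two costs, as in dynamic acknowledgment problems (Dooly et al., 2001). Section 5 uses the randomized block boundaries and stability argument of Dekel et al. (2014b) and Cesa-Bianchi et al. (2022).

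## 3 Preliminary

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th standard basis vector. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants.

**Protocol.** There are $K\ge2$ arms and $T$ rounds.

**Assumption 1 (Oblivious adversary).** The loss vectors $\ell_t\in[0,1]^K$ and the integer delays $d_t\ge0$ are fixed before the game.

In round $t$ the learner plays $A_t\in[K]$, and the value $\ell_t(A_t)$ is delivered at the end of round $t+d_t$. We take $t+d_t\le T$, since truncating a delay at the horizon changes no decision. We consider two kinds of feedback.

- Under **itemized feedback**, the learner sees the multiset of values delivered in each round.
- Under **aggregated feedback**, it sees only their sum.

The regret is

$$\mathrm{Reg}_T=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(i)\big).$$

The minimax regret over a class of instances is the smallest worst-case regret of a learner that knows the class. We use the classical lower bound below.

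**Proposition 2 (Auer et al., 2002, Theorem 5.1).** Without delays, every learner has regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$ on some sequence of binary losses.

The bound also holds for any fixed delay sequence and either kind of feedback, because a learner with immediate feedback can simulate the delays.

**Backlog.** Let $\sigma_t=|\{s\le t:s+d_s>t\}|$, so that $\sum_t\sigma_t=\sum_td_t$. Under itemized feedback the learner knows $\sigma_t$ after round $t$: it equals $t$ minus the number of values received. A *profile* is an integer sequence with $\sigma_0=\sigma_T=0$ and $0\le\sigma_t\le\sigma_{t-1}+1$. Every backlog sequence is a profile, and Lemma 13 shows the converse.

**Definition 3.** For a profile $\sigma$ and an integer $H\ge1$, let

$$\Phi_\sigma(H)=\min_{0=c_0<c_1<\dots<c_J=T}\ \sum_{j=1}^J\left(\frac{(c_j-c_{j-1})^2}{H}+\min\{\sigma_{c_j},H\}\right),$$

where $J$ is arbitrary, and let

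$$V(\sigma)=\min\Big\{T,\ \min_{H\ge1}\big(KH+\Phi_\sigma(H)\big)\Big\}.$$

We call the points $c_j$ *cuts*. The first term of $\Phi_\sigma$ is the variance cost of holding one arm between two cuts. The second accounts for observations that cross a cut and may be credited to the wrong arm.

**Base learner.** We use follow-the-regularized-leader with Tsallis entropy (Audibert and Bubeck, 2009; Abernethy et al., 2015), denoted $\mathrm{FTRL}(\eta)$. At step $j$ it draws an arm $B_j$ from

$$p_j=\arg\min_{p}\Big\{\eta\sum_{k<j}\langle p,\hat y_k\rangle-2\sum_{a=1}^K\sqrt{p(a)}\Big\},$$

where $p$ ranges over the probability simplex. It then receives $y_j(B_j)$ and sets $\hat y_j=e_{B_j}\,y_j(B_j)/p_j(B_j)$. Appendix A.1 proves the following standard guarantee.

**Lemma 4.** Let $n_1,\dots,n_J$ be deterministic, and suppose that $y_j\in[0,n_j]^K$ is a function of $B_1,\dots,B_{j-1}$. Then for every arm $i$,

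$$\mathbb E\sum_{j=1}^J\langle p_j-e_i,y_j\rangle\le2\sqrt K\Big(\frac1\eta+\eta\sum_{j=1}^Jn_j^2\Big).$$

Moreover, $\sum_a\max\{0,p_{j+1}(a)-p_j(a)\}\le2\eta n_j$ for every $j$.

## 4 Bandits with Itemized Feedback

We first give an algorithm for a fixed scale $H$. We then remove the need to know the scale. Finally, we prove a matching lower bound for every profile.

### 4.1 Non-Adaptive Algorithm with Known Scale

The algorithm holds an arm for a block of rounds and credits that arm with everything delivered during the block. It ends the block once the cost of cutting is no larger than the variance cost already incurred.

> **Algorithm 1: Backlog-Driven Blocking at scale $H$**
>
> Start a fresh copy of $\mathrm{FTRL}(\eta)$ with $\eta=1/(H\sqrt K)$, and set $Q=0$.
>
> While $Q<KH^2$ and rounds remain:
>
> 1. Let $c$ be the number of rounds played so far. Draw an arm from FTRL.
> 2. Play it in rounds $c+1,\dots,c+n$, where $n\ge1$ is the first integer such that
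> $$\sigma_{c+n}\le n^2/H\quad\text{or}\quad n=H.\tag{1}$$
> 3. Give FTRL the minimum of $n$ and the sum of the values delivered in these rounds.
> 4. Set $Q\leftarrow Q+n^2$.

Since $\sigma_T=0$, every block ends by round $T$. The block boundaries depend only on the profile, so they are deterministic.

**Theorem 5.** Consider a call of Algorithm 1 that starts at any fixed round.

1. Over the rounds of the call, the expected regret against any fixed arm is at most $9KH$.
2. If the call reaches $Q\ge KH^2$, then $KH\le4V(\sigma)$.

A single call with $H=\lfloor4V(\sigma)/K\rfloor+1$ therefore covers the whole game and has regret $O(V(\sigma))$.

#### 4.1.1 Proof Sketch

The value given to FTRL differs from the true loss of the block only through observations that cross one of its two ends. Rule (1) makes the total error no larger, in order, than the variance term of Lemma 4. This gives the first claim.

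For the second, the backlog is large throughout the second half of each block, up to its final round. A competing partition must either cut there and pay for the backlog, or keep a long interval intact. The full proof is in Appendix B.1.

### 4.2 Adaptive Algorithm with Unknown Delays

By the second part of Theorem 5, a call that exhausts its budget certifies that its scale was not too large. We can therefore double the scale.

> **Algorithm 2: Adaptive Backlog-Driven Blocking**
>
> Call Algorithm 1 with $H=1,2,4,\dots$ in turn, until the game ends.

**Theorem 6.** On every instance with profile $\sigma$, Algorithm 2 satisfies $\mathrm{Reg}_T\le144\,V(\sigma)$. Moreover,

$$V(\sigma)\le4\sqrt{KT}+5K^{1/3}\Big(\sum_{t=1}^T\sqrt{\sigma_t}\Big)^{2/3}.\tag{2}$$

The proof is in Appendix B.2. The algorithm takes only $K$ as input. It uses only the sum and the number of the values delivered in each round.

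### 4.3 Lower Bound

**Theorem 7.** For every profile $\sigma$ and every learner with itemized feedback, even one that knows $\sigma$, there is an instance with profile $\sigma$ and binary losses on which $\mathrm{Reg}_T\ge V(\sigma)/8192$.

To see the idea, suppose that the backlog is always one, and divide time into windows of length $n$. The first round of a window is a *signal* round, in which one unknown arm is better by a constant. In the other rounds all arms have the same binary loss, and the number of ones is spread over a range of order $n$.

The adversary holds the signal back and releases it at a uniformly random position among the other values. The learner can then extract only the total number of ones. A unit shift of a smooth distribution of width $n$ has divergence $O(1/n^2)$, so finding the best arm takes about $Kn^2$ windows. There are only $T/n$ windows. Taking $n\approx(T/K)^{1/3}$ forces regret of order $K^{1/3}T^{2/3}$.

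For a general profile, we put one window inside each long block produced by rule (1). The backlog that kept the block from ending is the room the adversary needs to shuffle the window. Appendix B.3 gives the proof.

**Corollary 8.** For every integer $D\ge0$, the minimax regret with itemized feedback over instances with $\sum_td_t\le D$ is

$$\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\big(KD\min\{D,T\}\big)^{1/3}\Big\}\Big).$$

Algorithm 2 attains it without knowing $D$ or $T$.

The proof, in Appendix B.4, shows in particular that the profile $\sigma_1=\dots=\sigma_{T-1}=1$ has minimax regret $\Theta(K^{1/3}T^{2/3})$ for $T\ge K$. In contrast, a profile that alternates between one and zero has $V(\sigma)=O(\sqrt{KT})$, as cutting at its zeros shows. Both have total delay of order $T$, so the profile carries information about difficulty that the total delay misses.

## 5 Bandits with Aggregated Feedback

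With aggregated feedback the backlog is hidden, since a missing observation looks like a zero loss. We describe the delays instead by a tail bound. For a nonincreasing function $C:\{1,2,\dots\}\to[0,\infty)$, call an instance *$C$-admissible* if $|\{t:d_t\ge b\}|\le C(b)$ for all $b\ge1$. Define

$$R(C)=\min\Big\{T,\ \min_{b\ge1}\big(\sqrt{bKT}+C(b)\big)\Big\}.$$

The next algorithm is a variant of the wrapper of Cesa-Bianchi et al. (2022). We show that each long delay adds only a constant to its regret.

> **Algorithm 3: Randomized Blocking with length $b\in[T]$**
>
> Split $[T]$ into $J=\lceil T/b\rceil$ consecutive blocks of length $b$, the last possibly shorter. Draw independent fair bits $Z_2,\dots,Z_J$, and join block $j$ to block $j-1$ if $Z_j=1$. Call the resulting groups of blocks *runs*. Start $\mathrm{FTRL}(\eta)$ with $\eta=1/(2b\sqrt J)$.
>
> For each run $r$, consisting of $k_r$ blocks:
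>
> 1. Draw an arm from FTRL and play it throughout the run.
> 2. Give FTRL the minimum of $bk_r$ and the sum delivered during the run after its first block.

**Theorem 9.** On every instance, Algorithm 3 satisfies

$$\mathrm{Reg}_T\le23\sqrt{bKT}+3\,|\{t:d_t\ge b\}|.$$

Hence the minimax regret over $C$-admissible instances is at most $23R(C)$.

**Theorem 10.** For every $C$ and every learner with aggregated feedback, there is a $C$-admissible instance with binary losses on which $\mathrm{Reg}_T\ge R(C)/4096$. For some $b\ge1$, this instance has at most $C(b)$ nonzero delays, all smaller than $b$.

**Corollary 11.** Let $p>0$. The minimax regret with aggregated feedback over instances with $\sum_td_t^p\le D_p$ is

$$\Theta\Big(\min\Big\{T,\ \sqrt{KT}+(KT)^{\frac p{2p+1}}D_p^{\frac1{2p+1}}\Big\}\Big).$$

Over instances with $\max_td_t\le d$, it is $\Theta(\min\{T,\sqrt{(d+1)KT}\})$.

The proofs are in Appendix C. We add three remarks.

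First, no finite moment bound restores square-root regret. For fixed $K$ and $D_p=T$, the rate is $T^{(p+1)/(2p+1)}$.

Second, the two kinds of feedback tolerate different amounts of delay. For $T\ge K$, regret $O(\sqrt{KT})$ is achievable up to total delay $K^{1/4}T^{3/4}$ with itemized feedback, and up to $\sqrt{KT}$ with aggregated feedback. With timestamps it is achievable up to $KT/\log K$.

Third, Algorithm 3 uses the tail bound to choose $b$. We claim adaptivity only for Algorithm 2.

## A Preliminary Results

### A.1 Properties of the base learner

**Proof of Lemma 4.** The optimality conditions give

$$p_j(a)=\Big(\eta\sum_{k<j}\hat y_k(a)+\nu_j\Big)^{-2},$$

where each bracket is positive and $\nu_j$ normalizes the sum to one. Since $\hat y_j\ge0$, we have $\nu_{j+1}\le\nu_j$. Hence $p_{j+1}(a)\ge p_j(a)$ for $a\ne B_j$.

Write $p=p_j(B_j)$ and $y=y_j(B_j)$. Using $(1+x)^{-2}\ge1-2x$,

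$$p_{j+1}(B_j)\ge(p^{-1/2}+\eta y/p)^{-2}\ge p-2\eta y\sqrt p.$$

Only $B_j$ loses mass, and it loses at most $2\eta n_j$. This proves the second claim. It also gives $\langle p_j-p_{j+1},\hat y_j\rangle\le2\eta n_j^2/\sqrt p$, whose conditional expectation is

$$2\eta n_j^2\sum_a\sqrt{p_j(a)}\le2\eta n_j^2\sqrt K.$$

The be-the-leader inequality (Kalai and Vempala, 2005), applied with the regularizer $\psi(p)=-\frac2\eta\sum_a\sqrt{p(a)}$, states that

$$\sum_j\langle p_{j+1}-e_i,\hat y_j\rangle\le\psi(e_i)-\psi(p_1)\le2\sqrt K/\eta.$$

Add the two bounds, and use $\mathbb E[\hat y_j\mid B_1,\dots,B_{j-1}]=y_j$. ∎

### A.2 Facts on the backlog

Call $\{c+1,\dots,c+n\}$ an *$H$-block* if $n$ is the first positive integer satisfying (1). Every $H$-block satisfies

$$n\le H,\qquad\sigma_{c+u}>u^2/H\ \ \text{for }1\le u<n,\qquad\min\{\sigma_{c+n},H\}\le n^2/H.\tag{3}$$

Applying rule (1) repeatedly from $c=0$ splits $[T]$ into $H$-blocks. We call this the *greedy partition*.

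**Lemma 12.**

1. The lengths $n_j$ of the greedy partition satisfy $\Phi_\sigma(H)\le2\sum_jn_j^2/H$.
2. The lengths $n_j$ of any family of disjoint $H$-blocks satisfy $\sum_jn_j^2/H\le4\Phi_\sigma(H')$ for every $1\le H'\le H$.

**Proof.** The first claim follows from the last inequality in (3).

For the second, take a partition attaining $\Phi_\sigma(H')$. Charge each round the length of its part divided by $H'$. If round $t$ is a cut, charge it a further $\min\{\sigma_t,H'\}$. The charges sum to $\Phi_\sigma(H')$.

Consider $r$ consecutive rounds, and let $t_1,\dots,t_q$ be the cuts among the first $r-1$ of them. These cuts split the rounds into $q+1$ pieces. By Cauchy–Schwarz, the total charge of the $r$ rounds is at least

$$\frac{r^2}{(q+1)H'}+\sum_{k=1}^q\min\{\sigma_{t_k},H'\}.\tag{4}$$

Apply this to the rounds $c+\lceil n/2\rceil,\dots,c+n$ of an $H$-block, for which $r\ge n/2$. There are three cases.

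- If $q=0$, the charge is at least $n^2/(4H')\ge n^2/(4H)$.
- If some $\sigma_{t_k}\le H'$, the charge is at least $\sigma_{t_k}$, which exceeds $n^2/(4H)$ by (3).
- Otherwise the charge is at least $r^2/(2qH')+qH'\ge r\ge n^2/(2H)$, since $n\le H$.

Summing over the disjoint blocks proves the claim. ∎

The next lemma describes the delivery orders that a profile allows. The sequence $t-\sigma_t$ is nondecreasing and goes from $0$ to $T$. For $k\in[T]$, define the time of *slot* $k$ as $\tau_k=\min\{t:t-\sigma_t\ge k\}$.

**Lemma 13.** Let $\varphi$ be a permutation of $[T]$ with $\varphi(t)\ge t-\sigma_{t-1}$ for all $t$. Then the delays $d_t=\tau_{\varphi(t)}-t$ are nonnegative and have profile $\sigma$. The values delivered by the end of round $t$ are exactly those in slots $1,\dots,t-\sigma_t$.

**Proof.** By monotonicity, $\tau_k\le t$ if and only if $k\le t-\sigma_t$. Since $\varphi(t)>t-1-\sigma_{t-1}$, we get $\tau_{\varphi(t)}\ge t$. Exactly $t-\sigma_t$ values are delivered by the end of round $t$, and all of them come from rounds up to $t$. The backlog is therefore $\sigma_t$. ∎

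### A.3 Hiding an arm in a count

Both lower bounds use the same random losses. Fix disjoint intervals of rounds, called *windows*, indexed by $j\in[J]$ in time order. Window $j$ has $m_j\ge1$ *signal rounds* followed by $h_j\ge2m_j$ *noise rounds*. It also has a parameter $g_j\in(0,m_j]$. Put $\varepsilon_j=g_j/m_j$ and

$$w_j(x)=\frac{\max\{0,\ \min\{x+1,\ h_j-m_j+1-x\}\}}{h_j},\qquad x\in\mathbb Z.$$

This function takes values in $[0,1]$, is $(1/h_j)$-Lipschitz, and vanishes outside $\{0,\dots,h_j-m_j\}$.

Under *hypothesis* $i\in\{0,1,\dots,K\}$, losses outside the windows are zero. Each window is generated independently as follows.

1. Draw $N_j$ uniformly from $\{0,\dots,h_j\}$, and then $\xi_j\sim\mathrm{Bernoulli}(\varepsilon_jw_j(N_j))$.
2. Choose a uniformly random set of $N_j$ noise rounds. Every arm has loss one in these rounds and loss zero in the other noise rounds.
3. In each signal round, arm $a$ has loss $\xi_j\mathbf 1\{a\ne i\}$.

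Let $a_j(i)$ be the number of signal rounds of window $j$ in which arm $i$ is played, with $a_j(0)=0$. Define

$$X_i=\sum_j\xi_j(m_j-a_j(i)),\qquad M=\sum_j\xi_jm_j,\qquad G=\sum_jg_j.$$

Under hypothesis $i\ge1$, the realized regret against arm $i$ is $X_i$, and $0\le X_i\le M$.

Let $U$ be the learner's internal randomness. We call a random choice of delays *concealing* if there are random binary strings $W_1,\dots,W_J$ of fixed lengths with the following two properties.

**(a)** The arms played in the signal rounds of window $j$ are a function of $(U,W_1,\dots,W_{j-1})$. This function does not depend on the hypothesis.

**(b)** Under hypothesis $i$, the pair $(N_j,\xi_j)$ is independent of $(U,W_1,\dots,W_{j-1})$. Given all these variables, $W_j$ is uniform among the strings with $N_j+\xi_j(m_j-a_j(i))$ ones.

**Lemma 14.** We have $G/16\le\mathbb EM\le G$. If the delays are concealing and $\sum_j(g_j/h_j)^2\le K/16$, then $\mathbb E_iX_i\ge\mathbb EM/4$ for some $i\in[K]$.

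**Proof.** *The mean of $M$.* Drop the index $j$, and put $L=h-m+1\ge(h+2)/2$. Then

$$\mathbb Ew(N)=\frac{\sum_{x=0}^{L-1}\min\{x+1,L-x\}}{h(h+1)}\ge\frac{L^2/4}{h(h+1)}\ge\frac1{16}.$$

Since $m\,\mathbb E\xi=g\,\mathbb Ew(N)$ and $w\le1$, the first claim follows.

*One window.* For $s\in\{0,\dots,m\}$, the variable $N+\xi s$ lies in $\{0,\dots,h\}$, because $\xi=1$ implies $N\le h-m$. Its law is

$$\mu_s(x)=\frac{1-\varepsilon w(x)+\varepsilon w(x-s)}{h+1}.$$

The Lipschitz property and $m\le h/2$ give, for $0\le a\le m$,

$$\mu_s(x)\ge\frac1{2(h+1)},\qquad|\mu_m(x)-\mu_{m-a}(x)|\le\frac{\varepsilon a}{h(h+1)}.$$

Bounding the KL divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(\mu_m\,\|\,\mu_{m-a})\le\sum_{x=0}^h\frac{(\mu_m(x)-\mu_{m-a}(x))^2}{\mu_{m-a}(x)}\le\frac{2\varepsilon^2a^2}{h^2}.$$

*All windows.* Let $P_i$ be the law of $(U,W_1,\dots,W_J)$ under hypothesis $i$. Given the past and its number of ones, $W_j$ is uniform under every hypothesis. Its conditional divergence therefore equals that of its number of ones. By (a), (b) and the chain rule,

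$$\mathrm{KL}(P_0\,\|\,P_i)\le2\sum_j\frac{\varepsilon_j^2\,\mathbb E_0[a_j(i)^2]}{h_j^2}.$$

Since $\sum_{i=1}^Ka_j(i)^2\le m_j^2$, the average over $i\in[K]$ is at most $\frac2K\sum_j(g_j/h_j)^2\le\frac18$. The Pinsker and Jensen inequalities give

$$\frac1K\sum_{i=1}^K\mathrm{TV}(P_0,P_i)\le\frac14.$$

*The regret.* Let $F_i=\sum_j(\mathbb E\xi_j)\,a_j(i)/\mathbb EM$. These are $[0,1]$-valued functions of $(U,W_1,\dots,W_J)$ that sum to one over $i\in[K]$. Hence

$$\frac1K\sum_{i=1}^K\mathbb E_iF_i\le\frac1K+\frac14\le\frac34.$$

By (a) and (b), $\xi_j$ is independent of $a_j(i)$. Thus $\mathbb E_iX_i=(1-\mathbb E_iF_i)\,\mathbb EM$, which is at least $\mathbb EM/4$ for some $i$. ∎

## B Omitted Details in Section 4

Throughout this appendix, $V=V(\sigma)$.

### B.1 Non-Adaptive Algorithm with Known Scale

**Proof of Theorem 5.** Let the blocks of the call be $I_j=\{c_{j-1}+1,\dots,c_j\}$, with lengths $n_j$. The stopping condition and $K\ge2$ give

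$$\sum_jn_j^2\le KH^2+H^2\le\tfrac32KH^2.$$

Let $z_j\in[0,\sigma_{c_{j-1}}]$ be the total loss incurred before $I_j$ and delivered during $I_j$. Define

$$L_j(a)=\sum_{t\in I_j}\ell_t(a),\qquad y_j(a)=\min\Big\{n_j,\ z_j+\sum_{t\in I_j:\ t+d_t\le c_j}\ell_t(a)\Big\}.$$

The vector $y_j$ depends only on arms drawn before block $j$, and FTRL receives its coordinate at the drawn arm. Apply Lemma 4 conditionally on the history before the call:

$$\mathbb E\sum_j\langle p_j-e_i,y_j\rangle\le2\sqrt K\Big(H\sqrt K+\tfrac32H\sqrt K\Big)=5KH.$$

Both $L_j(a)$ and $y_j(a)$ lie in $[0,n_j]\subseteq[0,H]$. At most $\sigma_{c_j}$ losses of the block are still missing at its end. Therefore

$$L_j(a)-y_j(a)\le\min\{\sigma_{c_j},H\},\qquad y_j(a)-L_j(a)\le\min\{\sigma_{c_{j-1}},H\}.$$

The start of the call contributes at most $H$, and (3) controls every other boundary. Hence

$$\sum_j\langle p_j-e_i,L_j-y_j\rangle\le H+2\sum_j\frac{n_j^2}H\le4KH.$$

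The expected regret of the call against $i$ is $\mathbb E\sum_j\langle p_j-e_i,L_j\rangle$, so it is at most $9KH$.

For the second claim, suppose that $\sum_jn_j^2/H\ge KH$. Since $n_j\le H$, we have $T\ge\sum_jn_j\ge KH$. For $H'\le H$, Lemma 12 gives $\Phi_\sigma(H')\ge KH/4$. For $H'>H$, we have $KH'>KH$. Every term in the definition of $V$ is thus at least $KH/4$. ∎

### B.2 Adaptive Algorithm with Unknown Delays

**Proof of Theorem 6.** Each call starts at a deterministic round. Let $H^\star$ be the last scale used. Summing Theorem 5 over the calls gives $\mathrm{Reg}_T\le18KH^\star$.

If $H^\star>1$, the call at scale $H^\star/2$ exhausted its budget. Then $KH^\star\le8V$, so $\mathrm{Reg}_T\le144V$. If $H^\star=1$, then $\mathrm{Reg}_T\le\min\{T,9K\}\le9V$.

To prove (2), put $\Psi=\sum_t\sqrt{\sigma_t}$. By (3), every $H$-block satisfies

$$\sum_{u=1}^{n-1}\sqrt{\sigma_{c+u}}\ge\frac{n(n-1)}{2\sqrt H}.$$

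The greedy partition therefore has $\sum_jn_j^2\le T+2\sqrt H\,\Psi$. By Lemma 12,

$$\Phi_\sigma(H)\le\frac{2T}H+\frac{4\Psi}{\sqrt H}.$$

Choosing $H=\lceil\sqrt{T/K}+(\Psi/K)^{2/3}\rceil$ gives

$$V\le K+3\sqrt{KT}+5K^{1/3}\Psi^{2/3}.$$

This implies (2) when $K\le T$. When $K>T$, we have $V\le T\le\sqrt{KT}$. ∎

### B.3 Lower Bound

**Proof of Theorem 7.** If $V<32\sqrt{KT}$, fix any delays with profile $\sigma$. Proposition 2 gives regret at least $V/640$.

Now assume $V\ge32\sqrt{KT}$. Since $V\le T$, this implies $V\ge1024K$.

*Step 1: finding long blocks.* Let $H=\lfloor V/(2K)\rfloor$, so that $H\ge V/(4K)$. By Definition 3, $\Phi_\sigma(H)\ge V-KH\ge V/2$. By Lemma 12, the greedy partition has $\sum n^2/H\ge V/4$. Blocks shorter than $16$ contribute at most

$$\frac{16T}H\le\frac{64KT}V\le\frac V{16}$$

to this sum. Index the remaining blocks by $j\in[J]$. Their lengths satisfy $16\le n_j\le H$ and $\sum_jn_j^2/H\ge V/8$.

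*Step 2: choosing the windows.* Let window $j$ be the last $\lfloor n_j/2\rfloor$ rounds of block $j$. Set

$$m_j=\Big\lceil\frac{n_j^2}{16H}\Big\rceil,\qquad h_j=\Big\lfloor\frac{n_j}2\Big\rfloor-m_j,\qquad G=\frac V{128},\qquad g_j=\frac{G\,n_j^2}{\sum_kn_k^2}.$$

Then $m_j\le n_j/16+1\le n_j/8$, and so $h_j\ge3n_j/8-1/2\ge n_j/3\ge2m_j$. Step 1 gives $g_j\le n_j^2/(16H)\le m_j$. It follows that

$$\sum_j\frac{g_j^2}{h_j^2}\le9\sum_j\frac{g_j^2}{n_j^2}\le\frac{9G}{16H}\le\frac{9K}{512}\le\frac K{16}.$$

For every round $t$ of window $j$, (3) gives $\sigma_{t-1}>n_j^2/(4H)$. Since the backlog is an integer,

$$\sigma_{t-1}\ge m_j.\tag{5}$$

Generate the losses as in Appendix A.3.

*Step 3: choosing the delays.* Draw a permutation $\varphi$, independently of the losses and independently across windows. Outside the windows, put $\varphi(t)=t$. For a window $\{t_0,\dots,t_0+m+h-1\}$, use the slots with these same indices. Send the $m$ signal rounds to these slots by a uniformly random injection. Send the noise rounds to the remaining slots in increasing order.

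A signal round $t$ receives a slot at least $t_0\ge t-m$. The $u$-th noise round is $t=t_0+m+u-1$, and it receives a slot at least $t_0+u-1=t-m$. By (5) and Lemma 13, every outcome of $\varphi$ defines delays with profile $\sigma$.

*Step 4: the delays are concealing.* Let $W_j$ list the values in the slots of window $j$. All slots outside the windows contain zero.

A signal round satisfies $t\le t_0+m-1$. By (5), the slots delivered before it have indices at most $t-1-\sigma_{t-1}<t_0$. The slot times are fixed by $\sigma$, so all feedback before round $t$ is determined by $W_1,\dots,W_{j-1}$. This proves (a). By induction on $j$, it also shows that $(U,W_1,\dots,W_{j-1})$ is independent of all the randomness of window $j$.

Condition on these variables and on $(N_j,\xi_j)$. The $m_j$ signal values are now fixed, and $\xi_j(m_j-a_j(i))$ of them equal one. They are placed by a uniform injection. The other slots are filled with an independent uniform arrangement of $N_j$ ones and $h_j-N_j$ zeros. The result is a uniform arrangement of all $m_j+h_j$ values, which proves (b).

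*Step 5: conclusion.* By Lemma 14, some hypothesis $i$ has $\mathbb E_iX_i\ge G/64=V/8192$. The instance is drawn before the game and independently of $U$. Some fixed instance therefore has at least this regret. ∎

### B.4 Total delay

**Proof of Corollary 8.** Integrality of $\sigma_t$ and Cauchy–Schwarz give $\sum_t\sqrt{\sigma_t}\le\min\{D,\sqrt{DT}\}$. Theorem 6 then gives the upper bound.

For the lower bound, Proposition 2 gives $\Omega(\min\{T,\sqrt{KT}\})$, which settles $D=0$. For $D\ge1$, put

$$L=\min\{D,T\},\qquad s=\min\{\lfloor D/L\rfloor,\lceil L/2\rceil\}.$$

Take $\sigma_t=\min\{t,s\}$ for $t<L$, and $\sigma_t=0$ for $t\ge L$. This profile has total delay at most $sL\le D$.

Fix $H$ and write $\mu=\min\{s,H\}$. Apply (4), at scale $H$, to the $r\ge L/2$ rounds $s,\dots,L$. For some $q\ge0$,

$$\Phi_\sigma(H)\ge\frac{r^2}{(q+1)H}+(q+1)\mu-\mu\ge L\sqrt{\mu/H}-H.$$

Since $K\ge2$,

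$$KH+\Phi_\sigma(H)\ge\frac{KH}2+L\min\{1,\sqrt{s/H}\}\ge\frac12\min\{L,(KsL^2)^{1/3}\}.$$

The last step holds because $KH<(KsL^2)^{1/3}$ implies $L\sqrt{s/H}>(KsL^2)^{1/3}$. As $s\ge\min\{D/(2L),L/2\}$, Theorem 7 gives regret $\Omega(\min\{L,(KDL)^{1/3}\})$.

This is the remaining term of the claimed bound, unless $L=D<T$ and $D<(KD^2)^{1/3}$. In that case $D<K$, so $(KD^2)^{1/3}\le\sqrt{KD}\le\sqrt{KT}$, and Proposition 2 suffices. ∎

## C Omitted Details in Section 5

### C.1 Upper bound

**Proof of Theorem 9.** Call round $t$ *short* if $d_t<b$, and *long* otherwise. Let $\Gamma$ be the number of long rounds. The loss of a short round is delivered in its own block or in the next one.

Let $u_j$ be the sum of the loss vectors of the short rounds of block $j$ that are delivered in block $j$. Let $v_j$ be the corresponding sum for those delivered in block $j+1$, so that $v_J=0$. For $j\ge2$, put $f_j=v_{j-1}+u_j$. All these vectors are deterministic.

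Let $q_j$ be the FTRL distribution of the run containing block $j$, and fix an arm $i$. The regret against $i$ is at most

$$\Gamma+\mathbb E\sum_{j=1}^J\langle q_j-e_i,u_j+v_j\rangle\le\Gamma+b+\underbrace{\mathbb E\sum_{j=2}^J\langle q_{j-1}-e_i,f_j\rangle}_{\mathrm{(I)}}+\underbrace{\mathbb E\sum_{j=2}^J\langle q_j-q_{j-1},u_j\rangle}_{\mathrm{(II)}}.$$

*Term (II).* We have $u_j\in[0,b]^K$, and the distribution changes only between runs. The second part of Lemma 4 gives

$$\mathrm{(II)}\le b\,\mathbb E\sum_r2\eta bk_r=2\eta b^2J.$$

*Term (I).* Let $Y_r$ be the sum of $f_j$ over the blocks of run $r$ other than its first. It involves distinct rounds of that run, so $Y_r\in[0,bk_r]^K$. The distribution $q_{j-1}$ is independent of $Z_j$. Therefore

$$\mathbb E\sum_r\langle p_r-e_i,Y_r\rangle=\mathbb E\sum_{j=2}^JZ_j\langle q_{j-1}-e_i,f_j\rangle=\tfrac12\,\mathrm{(I)}.$$

Let $y_r(a)$ be the value FTRL would receive if it drew arm $a$ in run $r$. Let $\Gamma_r$ count the long rounds whose losses are delivered during run $r$. Then $Y_r(a)\le y_r(a)\le Y_r(a)+\Gamma_r$, and hence

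$$\langle p_r-e_i,Y_r\rangle\le\langle p_r-e_i,y_r\rangle+\Gamma_r.$$

Conditionally on $Z_2,\dots,Z_J$, Lemma 4 applies with $n_r=bk_r$. Blocks $j$ and $j'$ lie in the same run with probability $2^{-|j-j'|}$, so $\mathbb E\sum_rk_r^2\le3J$. Thus

$$\mathrm{(I)}\le4\sqrt K\Big(\frac1\eta+3\eta b^2J\Big)+2\Gamma.$$

With $\eta=1/(2b\sqrt J)$, the regret is at most

$$3\Gamma+b+b\sqrt J+14b\sqrt{KJ}\le3\Gamma+16b\sqrt{KJ}.$$

The first claim follows from $J\le2T/b$. For the second, if $R(C)<T$, use the minimizing $b$, which lies in $[T]$. Otherwise use $\mathrm{Reg}_T\le T$. ∎

### C.2 Lower bound

**Proof of Theorem 10.** Write $R=R(C)$. If $R<32\sqrt{KT}$, use zero delays and Proposition 2.

Otherwise let $b=\lfloor R^2/(4KT)\rfloor$. Since $R\le T$ and $K\ge2$,

$$b\ge256,\qquad\frac{R^2}{8KT}\le b\le\frac R8.$$

Moreover $\sqrt{bKT}\le R/2$, so the definition of $R$ gives $C(b)\ge R/2$.

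*Windows.* Take $J=\lfloor T/b\rfloor\ge T/(2b)$ consecutive windows of length $b$, with common parameters

$$m=\lfloor b/4\rfloor,\qquad h=b-m,\qquad g=G/J,\qquad\text{where }G=R/32.$$

Then $h\ge3b/4\ge2m$ and $g\le b/16\le m\le R/32$. Also,

$$\sum_j\frac{g^2}{h^2}=\frac{G^2}{Jh^2}\le\frac{R^2}{288\,Tb}\le\frac K{36}.$$

Generate the losses as in Appendix A.3.

*Delays.* All delays are zero, except in the signal rounds of windows with $\xi_j=1$. Such a window has $N_j\le h-m$, so at least $m$ of its noise rounds have loss zero. Choose a uniformly random injection from the signal rounds to these noise rounds, and deliver each signal loss at its image.

*The delays are concealing.* The feedback in a signal round is always zero: the loss is zero if $\xi_j=0$, and it is delayed if $\xi_j=1$. Let $W_j\in\{0,1\}^h$ be the feedback in the noise rounds of window $j$. Property (a) follows, as does the independence required in (b).

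Given the past and $(N_j,\xi_j)$, the string $W_j$ has $N_j+\xi_j(m-a_j(i))$ ones. Its law is invariant under permutations of the noise rounds, so it is uniform among such strings. This proves (b). By Lemma 14, some $i$ has $\mathbb E_iX_i\ge\mathbb EM/4$.

*Admissibility.* Exactly $M$ delays are nonzero, and all are smaller than $b$. Since $C$ is nonincreasing and $C(b)\ge R/2$, the instance is $C$-admissible whenever $M\le R/2$. The $\xi_j$ are independent, so

$$\mathbb E[M^2]\le\mathbb EM\,(\mathbb EM+m)\le\frac R{16}\,\mathbb EM.$$

Using $0\le X_i\le M$,

$$\mathbb E_i\big[X_i\mathbf 1\{M\le R/2\}\big]\ge\frac{\mathbb EM}4-\frac{2\,\mathbb E[M^2]}R\ge\frac{\mathbb EM}8\ge\frac G{128}=\frac R{4096}.$$

The event $M\le R/2$ depends only on the instance. Some instance in this event therefore has regret at least $R/4096$. ∎

### C.3 Moment bounds and bounded delays

**Proof of Corollary 11.** Take $C(b)=D_p/b^p$. By Markov's inequality, every instance with $\sum_td_t^p\le D_p$ is $C$-admissible. Conversely, the instance of Theorem 10 has $\sum_td_t^p\le C(b)\,b^p=D_p$. The minimax regret is therefore $\Theta(R(C))$.

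The case $D_p=0$ is immediate. Otherwise let $b^\star=(D_p/\sqrt{KT})^{2/(2p+1)}$, and put

$$S=\sqrt{b^\star KT}=\frac{D_p}{(b^\star)^p}=(KT)^{\frac p{2p+1}}D_p^{\frac1{2p+1}}.$$

For every integer $b\ge1$, the sum $\sqrt{bKT}+C(b)$ is at least $\max\{\sqrt{KT},S\}$, as one sees by comparing $b$ with $b^\star$. At $b=\lceil b^\star\rceil$, it is at most $\sqrt{KT}+2S$. This proves the first claim.

For delays at most $d$, take $C(b)=T$ for $b\le d$ and $C(b)=0$ for $b>d$. The $C$-admissible instances are exactly those with $\max_td_t\le d$, and $R(C)=\min\{T,\sqrt{(d+1)KT}\}$. ∎
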